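# RATES OF MAXIMUM LIKELIHOOD ESTIMATION FOR IMPERFECTLY OBSERVED GIBBSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Gibbsian field with finitely many states and finite range is observed through noise on a cube of side $2L+1$ in $\mathbf Z^\nu$, $\nu\ge2$. We bound the error of the maximum likelihood estimator without assuming mixing or stationarity. Suppose that the likelihood uses a free or fixed boundary condition, that the model is analytic, that the parameter set is compact, and that the indicator of one hidden state can be estimated without bias. Then the estimator approaches the equivalence class of the true parameter at a polynomial rate. The noise may be unknown and need not be invertible. If the model is also identifiable, the error is $O(L^{-1/2})$ at almost every interior parameter. For arbitrary noise, a bound $O(L^{-1/2})$ holds for a distance between local laws. Finally, in an exponential family with known flip noise and free boundary, the error is of exact order $L^{-1/2}$ at a point of phase coexistence.

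Math. Reviews Classification: Primary: 62F12. Secondary: 62M40, 60G60.

Keywords: maximum likelihood; hidden random field; rate of convergence; boundary effects; phase transition; Łojasiewicz inequality.

## 1. Introduction

In the approach to image analysis of Geman and Geman [4], a picture $x$ is drawn from a Gibbs law $\pi_\theta$ and only a degraded version $y$ is seen. When the degradation acts site by site, the likelihood on a finite domain $D$ is

$$\psi_\theta(y)=\sum_x\pi_\theta(x)\prod_{s\in D}k_\theta(y_s|x_s).\tag{1}$$

Younes [18, Theorem 4] proved that the maximum likelihood estimator (m.l.e.) is consistent as $D$ grows. He assumed a smooth potential of finite range, a compact parameter set, a homogeneous true law and identifiability. Comets and Gidas [12] obtained strong consistency for non-stationary laws, infinite range and more general state spaces. They also treated noncompact parameter sets under a condition on the pressure. Both theorems hold through phase transitions, but they do not say how fast the error decreases.

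More is known for complete data: see Janžura [16] for asymptotic normality, and Chatterjee [11] for the rate of pseudo-likelihood without mixing. For noisy data, Younes [17] studied the second derivative of the likelihood under Dobrushin's condition, and Frigessi and Piccioni [13] constructed moment estimators for the planar Ising model. We know of no published rate for the m.l.e. from imperfect observations that is valid without mixing.

There are two difficulties. The limit of the normalized log-likelihood need not be smooth, so identifiability cannot be quantified by a Taylor expansion. Also, (1) is computed with a boundary condition that is not the one of the data, and at low temperature its effect may reach the whole domain.

We give three results, for cubes of side $2L+1$ and, to fix ideas, a free boundary.

- Theorem 1 bounds by $O(L^{-1/2})$ the distance between the local laws allowed by the m.l.e. and those allowed by the true parameter. It holds for every degradation, without compactness, smoothness, homogeneity or identifiability, and it implies consistency under the hypotheses of [18].
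- Theorem 2, the main result, gives a polynomial rate for the parameter itself, up to equivalence. It concerns analytic models on a compact set in which one hidden state is detectable, in the sense of Section 2.3. Under identifiability the rate is $L^{-1/2}$ at almost every interior parameter.
- Theorem 3 gives a model satisfying all these hypotheses where, at a coexistence point, the error is of exact order $L^{-1/2}$. In the plane this is $|D|^{-1/4}$, whereas an elementary estimator achieves $|D|^{-1/2}$.

Section 2 states the upper bounds and Section 3 treats the example. The upper bounds are proved in the appendix.

## 2. Parameter estimation

### 2.1 Imperfect observations

Let $F$ and $G$ be finite sets, $\nu\ge2$, and $D_n=[-n,n]^\nu\cap\mathbf Z^\nu$. Lattice distances are in the maximum norm. Fix an integer $r\ge1$ and a set $B$ with $0\in B\subset D_r$. To each parameter $\theta$ correspond:

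- a real, shift-invariant potential $(\lambda_A(\theta,\cdot))$ on $F^{\mathbf Z^\nu}$, where $\lambda_A$ depends only on $x_A$ and vanishes if $\operatorname{diam}A>r$;
- a transition probability $k_\theta$ from $F^B$ to $G$, which may have zero entries.

For finite $V$, call a pair $(X,Y)$ of fields on $\mathbf Z^\nu$ a *$\theta$-field in $V$* if the following two conditions hold. Given $X_{V^c}$, the law of $X_V$ is proportional to $\exp(-\sum_{A\cap V\ne\emptyset}\lambda_A(\theta,x))$. Given $X$, the $Y_s$ are independent with laws $k_\theta(\cdot|X_{s+B})$.

This property passes to subsets of $V$. A pair that has it for every finite $V$ is called a *$\theta$-field*. The setting of [18] is $\nu=2$, $B=\{0\}$ and $Y_s=b(X_s)$ for a map $b:F\to G$.

We observe $Y_{D_L}$, where $(X,Y)$ is any $\theta_*$-field. Its law is denoted $P_*$, and $\theta_*$ lies in a given set $\Theta$. Write $\theta\sim\theta'$ if some shift-invariant $\theta$-field and some shift-invariant $\theta'$-field give $Y$ the same law. The model is *identifiable on $\Theta$* if distinct points of $\Theta$ are never equivalent. This is the condition used in [18].

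Let $\psi^0_{\theta,L}$ be the law of $Y_{D_L}$ when $X$ is drawn on $D_L+B$ with the free boundary energy $\sum_{A\subset D_L+B}\lambda_A$. As likelihood we allow any family $\psi_{\theta,L}$ such that

$$e^{-\epsilon_L|D_L|}\psi^0_{\theta,L}\le\psi_{\theta,L}\le e^{\epsilon_L|D_L|}\psi^0_{\theta,L}\qquad(\theta\in\Theta),\tag{2}$$

where $\epsilon_L\to0$. The m.l.e. $\widehat\theta_L$ is any maximizer of $\psi_{\theta,L}(Y_{D_L})$ over $\Theta$. Our bounds hold for all maximizers at once. Put

$$\delta_L=(L^{-1}+\epsilon_L)^{1/2}.$$

If two energies differ uniformly by at most $a$, the resulting laws of $X$, and hence of $Y$, agree within a factor $e^{2a}$. So the approximate laws of [18] satisfy (2) on compact sets. If the potentials are bounded over $\Theta$, fixed boundary conditions give $\epsilon_L=O(1/L)$, and then $\delta_L=O(L^{-1/2})$. For the same reason, every $\theta$-field satisfies

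$$e^{-C_\theta L^{\nu-1}}\psi^0_{\theta,L}(y)\le P(Y_{D_L}=y)\le e^{C_\theta L^{\nu-1}}\psi^0_{\theta,L}(y).\tag{3}$$

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the model, on $(\epsilon_L)$, and on the parameter values and windows held fixed. They never depend on $L$, on $t$, or on the choice of $P_*$ among the $\theta_*$-fields.

### 2.2 Arbitrary degradations

Let $K_j(\theta)$ be the set of laws of $Y_{D_j}$ for all $\theta$-fields in $D_{j+r}$. It is the convex hull of finitely many laws, one for each boundary condition. Define

$$\rho_j(\theta,\theta')=\min\{\|Q-Q'\|_\infty:\ Q\in K_j(\theta),\ Q'\in K_j(\theta')\}.$$

Taking marginals shows that $\rho_j\le C_{j,j'}\rho_{j'}$ for $j\le j'$.

**Theorem 1.** *Let $\Theta$ be any set, let $j\ge0$, and let $\theta'\in\Theta$ be equal or equivalent to $\theta_*$. For $L\ge C$ and $t\ge C\delta_L$,*

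$$P_*\big(\exists\,\theta\in\Theta:\ \psi_{\theta,L}(Y_{D_L})\ge\psi_{\theta',L}(Y_{D_L}),\ \rho_j(\theta,\theta')\ge t\big)\le e^{-cL^\nu t^2}.$$

*In particular, $\rho_j(\widehat\theta_L,\theta_*)=O(\delta_L)$ almost surely.*

For a continuous identifiable model on a compact set, Theorem 1 and Lemma 3 of the appendix give strong consistency.

### 2.3 Degradations with a detectable state

To obtain a rate for the parameter, we make two assumptions.

**(H1)** The model is defined on a connected open set $O\subset\mathbf R^d$ containing $\Theta$. The functions $\lambda_A(\theta,x)$ and $k_\theta(y|\xi)$ are real analytic in $\theta\in O$.

**(H2)** There are a state $0\in F$ and functions $g_\theta:G\to\mathbf R$, analytic in $\theta\in O$, such that

$$\sum_y g_\theta(y)\,k_\theta(y|\xi)=\mathbf 1\{\xi\equiv0\}\qquad(\xi\in F^B).$$

Here are three situations in which (H2) holds.

- *One unambiguous symbol.* Here $Y_s=b(X_s)$ and some element of $G$ has a single preimage. The other states may be merged in any way, as in $Y_s=\mathbf 1\{X_s\ne0\}$. This includes the forgotten data of [18], where $b(x,n)=xn$ on $\{0,1\}^2$. The deletion field may be unknown and may interact with the picture.
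- *Invertible noise, possibly unknown.* Here $B=\{0\}$ and the matrix $k_\theta$ has linearly independent rows. Take $g_\theta=k_\theta^T(k_\theta k_\theta^T)^{-1}\mathbf 1_{\{0\}}$. Binary flips with unknown probability $p<1/2$ are an example.
- *Blur followed by noise.* Here $F=\{0,\dots,q\}$, and the sum $\sum_{u\in B}a_uX_{s+u}$, with given $a_u>0$, passes through a noise of the preceding kind. The sum vanishes only when the whole block does.

**Theorem 2.** *Assume (H1) and (H2), and let $\Theta$ be compact. Put $\Theta_*=\{\theta\in O:\theta\sim\theta_*\}$.*

*(a) For every $\theta_*\in\Theta$ there is an integer $m\ge1$ such that, for $L\ge C$ and $t\ge C\delta_L^{1/m}$,*

$$P_*\big(\operatorname{dist}(\widehat\theta_L,\Theta_*)\ge t\big)\le Ce^{-cL^\nu t^{2m}}.\tag{4}$$

*Hence $\operatorname{dist}(\widehat\theta_L,\Theta_*)=O(\delta_L^{1/m})$ almost surely.*

*(b) Suppose that the model is identifiable on $\Theta$ and that $\theta_*$ is interior to $\Theta$. Then (a) holds for $|\widehat\theta_L-\theta_*|$. Moreover, there is an analytic function $\Delta\not\equiv0$ on $O$ such that one can take $m=1$ whenever $\Delta(\theta_*)\ne0$.*

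The zero set of $\Delta$ is nowhere dense and has Lebesgue measure zero. For exponential families with known invertible noise, Theorem 1 gives a bound with no exceptional parameter and no compactness.

**Corollary 1.** *Let $\Theta=\mathbf R^d$, $\lambda_A(\theta,\cdot)=\lambda_A^0+\langle\theta,H_A\rangle$, $B=\{0\}$ and $\psi=\psi^0$. Suppose that $k$ does not depend on $\theta$ and has linearly independent rows, and that the model is identifiable. Then, for every $\theta_*$, almost surely the m.l.e. exists for large $L$ and $|\widehat\theta_L-\theta_*|=O(L^{-1/2})$.*

## 3. An example

### 3.1 The model

Take $F=G=\{-1,0,1\}$. Put $\eta_s=x_s^2$, and call $s$ occupied if $\eta_s=1$. The energy is

$$(2\nu\beta+\log2)\sum_s\eta_s-2\beta\sum_{\langle s,s'\rangle}\eta_s\eta_{s'}-\theta\sum_sx_s,\tag{5}$$

where the middle sum runs over the edges of the lattice and $\beta$ is known. Each sign is reversed independently with probability $1/4$ before it is observed.

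The noise is invertible. Every $\theta$-field satisfies $E(Y_0)=\frac12\tanh\theta\;E(Y_0^2)$ and $E(Y_0^2)>0$, so the model is identifiable. It takes the form used in [18] once the flip variable is included in the hidden state.

**Theorem 3.** *Let $\nu\ge2$ and let $\beta$ be large enough. Take $\theta_*=0$, $\psi=\psi^0$, and $\Theta=\mathbf R$ or $[-1,1]$. There is a shift-invariant $\theta_*$-field under which, almost surely, for all large $L$,*

$$cL^{-1/2}\le|\widehat\theta_L-\theta_*|\le CL^{-1/2}.$$

The occupied sites will form an Ising lattice gas in a field close to $\theta^2/2$. The data come from the dense phase, while the free boundary selects the dilute one. The likelihood therefore gains by raising the field to order $1/L$. This competition between a field and a boundary condition is classical; see Schonmann and Shlosman [5].

### 3.2 Proof of Theorem 3

The upper bound follows from Corollary 1. For the lower bound, put $n=|D_L|$. Let $|\eta|$ be the number of occupied sites in $D_L$, and $\partial\eta$ the edge boundary in $\mathbf Z^\nu$ of this occupied set. Summing over the signs in (5), with free boundary, gives $\eta$ the law

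$$e^{-\beta|\partial\eta|+h|\eta|}/Z(h),\qquad h=\log\cosh\theta.$$

Since $\eta_s=Y_s^2$ is observed, the log-likelihood $\ell$ satisfies

$$\ell(\theta)-\ell(0)=h|\eta|-\log\frac{Z(h)}{Z(0)}+\sum_{s\in D_L}\log\Big(1+\tfrac12Y_s\tanh\theta\Big).\tag{6}$$

We use Peierls' argument for $0\le h\le1/(2L+1)$. If $s$ is occupied, fill the holes of its cluster. This gives a connected set $I\subset D_L$ with connected complement, such that $s\in I$ and $\partial I\subset\partial\eta$.

For fixed $I$, exchanging empty and occupied sites in $I$ is injective. On the event $\partial I\subset\partial\eta$, it removes exactly $\partial I$ from $\partial\eta$. It changes $|\eta|$ by at most $|I|\le(2L+1)|\partial I|$. So this event has probability at most $e^{-(\beta-1)|\partial I|}$.

By the usual contour count [3], at most $C_\nu^l$ such sets $I\ni s$ have $|\partial I|=l$. For large $\beta$, each site is thus occupied with probability at most $1/10$. Integrating in $h$, we get

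$$0\le\log\frac{Z(h)}{Z(0)}\le\frac{nh}{10}\qquad\Big(0\le h\le\frac1{2L+1}\Big).\tag{7}$$

For the data, draw $\eta$ from the infinite-volume limit with occupied boundary and $h=0$, and attach independent uniform signs. This limit is the plus state of the Ising model, which is shift invariant and ergodic [3]. By symmetry and the preceding bound, its density is at least $9/10$. The ergodic theorem gives $|\eta|\ge0.85\,n$ for large $L$, almost surely.

Put $S=\sum_{s\in D_L}Y_s$ and $\theta_L=(2L+1)^{-1/2}$. By Hoeffding's inequality and the Borel–Cantelli lemma, $|S|=O(\sqrt{n\log n})$ almost surely. As $\nu\ge2$, it follows that $\theta_L|S|=o(n\theta_L^2)$.

Now apply (6), (7) and the bounds $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$. At $\theta_L$,

$$\ell(\theta_L)-\ell(0)\ge\tfrac34n\log\cosh\theta_L-\tfrac14n\theta_L^2-\tfrac12\theta_L|S|=\big(\tfrac18+o(1)\big)n\theta_L^2.$$

For $|\theta|\le\theta_L/3$,

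$$\ell(\theta)-\ell(0)\le\tfrac12n\theta^2+\tfrac12|\theta S|\le\big(\tfrac1{18}+o(1)\big)n\theta_L^2.$$

Hence, for large $L$, no maximizer lies in $[-\theta_L/3,\theta_L/3]$. ∎

### 3.3 Remarks

The error in Theorem 3 is much larger than the edge bias of order $1/L$ familiar from Guyon [15]. The data allow a better rate, since $\operatorname{artanh}(2\sum Y_s/\sum Y_s^2)$ has error $O(|D_L|^{-1/2})$ in probability.

Replacing $\theta$ by $\theta^m$ in (5), with $m$ odd, gives an error of exact order $L^{-1/(2m)}$. So no single exponent serves for all the models of Theorem 2(a).

Theorem 3 shows that the rate in Corollary 1 cannot be improved in general. It does not say that $L^{-1/2}$ is the true order at a typical parameter. We also leave open whether Theorem 2 holds without (H2).

## Appendix: Rates of the M.L.E.

### A.1 Introduction

We begin with three lemmas that use neither (H1) nor (H2). The first rests on the coding idea of Besag [10].

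Fix $j$. For $L\ge C$, choose $M\ge cL^\nu$ sites $s_i$ such that the cubes $s_i+D_{j+2r}$ are disjoint and contained in $D_{L-r}$. Let $\mu_L$ be the empirical law of the $M$ patterns $Y_{s_i+D_j}$.

**Lemma 1.** *For every $\theta$-field in $D_{L-r}$,*

$$P\big(\operatorname{dist}_\infty(\mu_L,K_j(\theta))\ge t\big)\le2|G|^{|D_j|}e^{-2Mt^2}.$$

*Proof.* Condition on $X$ outside the cubes $s_i+D_{j+r}$. The patterns become independent, each with a law in $K_j(\theta)$. The average of these laws is in $K_j(\theta)$ by convexity. Apply Hoeffding's inequality to each coordinate of $\mu_L$. ∎

The lemma applies in particular to $\psi^0_{\theta,L}$.

**Lemma 2.** *The following statements are equivalent.*

*(i) $\theta\sim\theta'$.*

*(ii) There is $C$ such that $\psi^0_{\theta,L}\le e^{CL^{\nu-1}}\psi^0_{\theta',L}$ for all $L\ge1$.*

*(iii) There is $C$ such that, for all large $L$, some $\theta$-field and some $\theta'$-field in $D_{L-r}$ give $Y_{D_L}$ laws $Q_L$ and $Q_L'$ with $Q_L\le e^{CL^{\nu-1}}Q'_L$.*

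*(iv) $\rho_j(\theta,\theta')=0$ for all $j$.*

*In particular, $\sim$ is an equivalence relation.*

*Proof.* By (3), (i) implies (ii). Statement (ii) is a special case of (iii).

Assume (iii), and suppose that $\rho_j(\theta,\theta')=2t>0$. By Lemma 1, the event $\{\operatorname{dist}_\infty(\mu_L,K_j(\theta))<t\}$ has $Q_L$-probability tending to 1, and $Q_L'$-probability at most $Ce^{-cL^\nu}$. This contradicts (iii), so (iv) holds.

Assume (iv). For each $j$, take a $\theta$-field and a $\theta'$-field in $D_{2j+r}$ with the same law of $Y_{D_{2j}}$. Average both over the shifts by $s\in D_j$. This gives a $\theta$-field and a $\theta'$-field in $D_j$ with the same law of $Y_{D_j}$. Take weak limits along a common subsequence. The limits are shift invariant. The defining conditions involve only probabilities of cylinders, so they pass to the limit. This proves (i). ∎

**Lemma 3.** *Let $\Theta$ be compact, and let $\lambda_A$ and $k_\theta$ be continuous in $\theta$. Then $\{\theta\in\Theta:\theta\sim\theta_*\}$ is compact. For each open set $U$ containing it, there is $j$ with $\inf_{\theta\in\Theta\setminus U}\rho_j(\theta,\theta_*)>0$.*

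*Proof.* The laws generating $K_j(\theta)$ are continuous in $\theta$, and hence so is $\rho_j$. The compact sets $\{\theta\in\Theta:\rho_j(\theta,\theta_*)=0\}$ decrease with $j$. By Lemma 2, their intersection is the set in the statement. One of them is therefore contained in $U$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

We obtain uniformity in $\theta$ by the method of types (Csiszár [7]). Under the free boundary law, the probability of a pair $(x,y)$ depends only on how often each of finitely many local patterns occurs in it. These counts divide the pairs into $N_L\le CL^C$ classes, which do not depend on $\theta$. Within a class, all pairs have the same probability. Summing class by class, we obtain, for $T\subset\Theta$ and $\mathcal A\subset G^{D_L}$,

$$\sum_{y\in\mathcal A}\sup_{\theta\in T}\psi^0_{\theta,L}(y)\le N_L\sup_{\theta\in T}\psi^0_{\theta,L}(\mathcal A).\tag{8}$$

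Take

$$T=\{\theta\in\Theta:\rho_j(\theta,\theta')\ge t\},\qquad\mathcal A=\{\operatorname{dist}_\infty(\mu_L,K_j(\theta'))<t/2\}.$$

By Lemma 1, both $\psi^0_{\theta',L}(\mathcal A^c)$ and $\sup_T\psi^0_{\theta,L}(\mathcal A)$ are at most $Ce^{-cL^\nu t^2}$.

By (3) and Lemma 2, the true law of $Y_{D_L}$ is at most $e^{CL^{\nu-1}}\psi^0_{\theta',L}$. On the event of Theorem 1, (2) gives

$$\psi^0_{\theta',L}(y)\le e^{2\epsilon_L|D_L|}\sup_{\theta\in T}\psi^0_{\theta,L}(y).$$

By (8), this event has probability at most

$$e^{CL^{\nu-1}}\Big(\psi^0_{\theta',L}(\mathcal A^c)+e^{2\epsilon_L|D_L|}N_L\sup_{\theta\in T}\psi^0_{\theta,L}(\mathcal A)\Big)\le\exp\big(CL^\nu\delta_L^2-cL^\nu t^2\big).$$

This proves the bound. The almost sure statement follows from the Borel–Cantelli lemma, because $L^\nu\delta_L^2\ge L^{\nu-1}$. ∎

For Corollary 1, put $\rho=\rho_r(\theta,\theta_*)$. The linear map from the law of $X_{D_r}$ to that of $Y_{D_r}$ is injective. So there are a $\theta$-field and a $\theta_*$-field in $D_{2r}$ whose laws $p,p_*$ of $X_{D_r}$ satisfy $\|p-p_*\|_\infty\le C\rho$. Moreover, $p_*\ge c$.

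Let $H=\sum_{A\ni0}H_A$, and let $x,x'$ differ only at the origin. The Gibbs property gives

$$\log\frac{p(x)}{p(x')}-\log\frac{p_*(x)}{p_*(x')}=-\langle\theta-\theta_*,H(x)-H(x')\rangle.$$

The left side is $O(\rho)$ when $\rho$ is small. The vectors $H(x)-H(x')$ span $\mathbf R^d$, since otherwise two distinct parameters would have the same Gibbs kernels. Hence

$$\min(1,|\theta-\theta_*|)\le C\rho_r(\theta,\theta_*)\qquad(\theta\in\mathbf R^d).$$

By Theorem 1, almost surely for large $L$, every parameter whose likelihood is at least that of $\theta_*$ lies within $CL^{-1/2}$ of $\theta_*$. The maximum is attained by continuity. ∎

### A.3 Statement of the main proposition

Theorem 2 will follow from Theorem 1 and a deterministic inequality. Let $[\theta']$ denote the equivalence class of $\theta'$ in $O$.

**Proposition 1.** *Assume (H1) and (H2).*

*(a) For each $\theta'\in O$ there are $j$, $m$ and $C$ such that, for $\theta$ near $\theta'$,*

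$$\operatorname{dist}(\theta,[\theta'])^m\le C\rho_j(\theta,\theta').$$

*(b) Suppose that the model is identifiable on a nonempty open subset of $O$. Then there is an analytic function $\Delta\not\equiv0$ on $O$ with the following property. If $\Delta(\theta')\ne0$, there are $j$ and $C$ such that $|\theta-\theta'|\le C\rho_j(\theta,\theta')$ for $\theta$ near $\theta'$.*

We first construct finite-volume identities whose defects are bounded by the $\rho_j$. We then show that, for nearby parameters, these identities force equivalence. The third step reduces them to a finite analytic system, and the fourth finds its generic order of vanishing.

### A.4 Proof

#### A.4.1 First step

For forgotten data, a circuit of unambiguous symbols separates its inside from its outside; see Cassandro, Galves and Löcherbach [1]. We replace such a circuit by a signed weight. Unbiased corrections of known noise are used for a different purpose by Goel, Kane and Klivans [14].

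For finite $V$, put $g_\theta[V]=\prod_{s\in V}g_\theta(Y_s)$. When the noise is $k_\theta$, (H2) gives

$$E(g_\theta[V]\mid X)=\mathbf 1\{X\equiv0\text{ on }V+B\}.\tag{9}$$

For $n\ge r$, let

$$R_n=D_{n+r}\setminus D_n,\qquad V_n=D_n\setminus(R_n+B).$$

Then $D_{n-r}\subset V_n\subset D_n$. Let $\varphi_{\theta,n}$ be the law of $Y_{D_n}$ for the $\theta$-field in $V_n$ that has $X\equiv0$ outside $V_n$. We use the same symbol for a law and for expectation under it.

**Lemma 4.** *Let $f$ be a function of $Y_{D_n}$, and $f'$ a function of finitely many $Y_s$ with $s\notin D_{n+r}$. For every $\theta$-field in $D_n$,*

$$E\big(f\,g_\theta[R_n]\,f'\big)=\varphi_{\theta,n}(f)\,E\big(g_\theta[R_n]\,f'\big).$$

*Proof.* Given $X$, the three factors are independent. Both $E(f'|X)$ and the indicator (9) for $V=R_n$ depend only on $X$ outside $V_n$. Where this indicator equals 1, $X$ vanishes on $D_{n+r}\setminus V_n$. The conditional law of $X_{V_n}$ given the rest of $X$ is then the Gibbs law with boundary condition 0. Since $E(f|X)$ depends only on $X_{D_{n+r}}$, its conditional mean is $\varphi_{\theta,n}(f)$. ∎

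For two parameters, define the defect

$$e_n(\theta,\theta';f)=\varphi_{\theta',n+r}\big(f\,g_\theta[R_n]\big)-\varphi_{\theta,n}(f)\,\varphi_{\theta',n+r}\big(g_\theta[R_n]\big).\tag{10}$$

It is linear in $f$ and analytic in $(\theta,\theta')$. It can also be written

$$e_n(\theta,\theta';f)=\varphi_{\theta',n+r}(u),\qquad u=\big(f-\varphi_{\theta,n}(f)\big)g_\theta[R_n].\tag{11}$$

**Lemma 5.** *Fix $n$, $f$ and a compact subset of $O$. For $\theta,\theta'$ in this set,*

$$|e_n(\theta,\theta';f)|\le C\rho_{n+2r}(\theta,\theta').$$

*Proof.* Let $Q\in K_{n+2r}(\theta)$ and $Q'\in K_{n+2r}(\theta')$ attain the distance. Apply Lemma 4 to $Q$ with index $n$, and to $Q'$ with index $n+r$:

$$Q\big(u\,g_{\theta'}[R_{n+r}]\big)=0,\qquad Q'\big(u\,g_{\theta'}[R_{n+r}]\big)=e_n(\theta,\theta';f)\,Q'\big(g_{\theta'}[R_{n+r}]\big).$$

The two left sides differ by at most $C\|Q-Q'\|_\infty$. By (9), the last factor is the probability that $X$ vanishes on a subset of $D_{n+3r}$. It is bounded below uniformly in the boundary condition. ∎

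#### A.4.2 Second step

**Lemma 6.** *Each $\theta'\in O$ has a neighborhood with the following property. If $\theta$ belongs to it and $e_n(\theta,\theta';f)=e_n(\theta',\theta;f)=0$ for all $n\ge r$ and all $f$, then $\theta\sim\theta'$.*

*Proof.* In this proof $n\ge2r$, and the constants do not depend on $n$. Put $c_n=\varphi_{\theta',n+r}(g_\theta[R_n])$. This expectation has terms of both signs, and the main point is to prove

$$|c_n|\ge e^{-Cn^{\nu-1}}.\tag{12}$$

Suppose that (12) holds. Take $f=\mathbf 1_y$ in (10), and use $|g_\theta[R_n]|\le e^{Cn^{\nu-1}}$. We obtain

$$\varphi_{\theta,n}(y)\le e^{Cn^{\nu-1}}\varphi_{\theta',n+r}(Y_{D_n}=y).$$

This is condition (iii) of Lemma 2, so $\theta\sim\theta'$.

We now prove (12). The support of a configuration $x$ is the set where $x_s\ne0$. When it is finite, put

$$U(x)=\sum_A\big(\lambda_A(\theta',x)-\lambda_A(\theta',0)\big).$$

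By (9),

$$v_n:=\varphi_{\theta',n}(g_{\theta'}[D_n])=\Big(\sum_{\operatorname{supp}x\subset V_n}e^{-U(x)}\Big)^{-1}.$$

Changing one coordinate changes $U$ by a bounded amount, and $|V_{n+r}\setminus V_{n-r}|\le Cn^{\nu-1}$. Hence

$$v_{n+r}\ge e^{-Cn^{\nu-1}}v_{n-r}.\tag{13}$$

The identity $e_{n-r}(\theta',\theta;g_{\theta'}[D_{n-r}])=0$ gives

$$\big|\varphi_{\theta,n}(g_{\theta'}[D_n])\big|=v_{n-r}\,\big|\varphi_{\theta,n}(g_{\theta'}[R_{n-r}])\big|\le e^{Cn^{\nu-1}}v_{n-r}.\tag{14}$$

The identity $e_n(\theta,\theta';g_{\theta'}[D_n])=0$ gives

$$c_n\,\varphi_{\theta,n}(g_{\theta'}[D_n])=\varphi_{\theta',n+r}\big(g_{\theta'}[D_n]\,g_\theta[R_n]\big).\tag{15}$$

By (13) and (14), it suffices to show that the right side of (15) is at least $4^{-|R_n|}v_{n+r}$.

Let $a(\xi)=\sum_yg_\theta(y)k_{\theta'}(y|\xi)$. As $\theta\to\theta'$, it tends to $\mathbf 1\{\xi\equiv0\}$. We may therefore assume that $a(0)\ge1/2$ and that $|a(\xi)|\le\alpha\,a(0)$ for $\xi\not\equiv0$, where $\alpha\le1$ is as small as we wish. Define

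$$z(x)=e^{-U(x)}\prod_{s\in R_n}\frac{a(x_{s+B})}{a(0)},\qquad\Xi(S)=\sum_{\operatorname{supp}x\subset S}z(x)\quad(S\subset R_n).$$

By (9), the right side of (15) equals

$$v_{n+r}\,a(0)^{|R_n|}\,\Xi\big(V_{n+r}\setminus(D_n+B)\big).$$

It remains to show that $\Xi(S)\ge2^{-|S|}$ for all $S\subset R_n$. We use the standard induction for polymer models (Dobrushin [2]).

Call two sites adjacent if their distance is at most $2r$, and put $J=(4r+1)^\nu$. The weight $z(x)$ factorizes over the connected components of the support of $x$. Each site of the support contributes a factor of modulus at most $\alpha$, because $0\in B$. Thus $|z(x)|\le(C_1\alpha)^{|\operatorname{supp}x|}$, where $C_1$ depends only on $\theta'$.

We have $\Xi(\emptyset)=1$. We claim that

$$\Xi(S)\ge\tfrac12\,\Xi(S\setminus\{s\})>0\qquad(s\in S).$$

Assume this for all smaller sets. Decomposing according to the component of $s$ gives

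$$\Xi(S)=\Xi(S\setminus\{s\})+\sum_xz(x)\,\Xi(S\setminus N(x)).$$

Here $x$ runs over the configurations whose support is a connected subset of $S$ containing $s$, and $N(x)$ is the set of sites within distance $2r$ of that support.

At most $(J^2|F|)^l$ of these configurations have a support of size $l$. For each of them $|N(x)|\le Jl$, so the induction hypothesis gives

$$0<\Xi(S\setminus N(x))\le2^{Jl}\,\Xi(S\setminus\{s\}).$$

The modulus of the sum over $x$ is therefore at most

$$\Xi(S\setminus\{s\})\sum_{l\ge1}\big(J^2|F|\,2^JC_1\alpha\big)^l.$$

The series is at most $1/2$ when $\alpha$ is small, independently of $n$. This proves the claim, and hence (12). ∎

#### A.4.3 Third step

We now combine Hilbert's basis theorem with real analytic geometry, tools that are familiar from singular statistical models (Watanabe [9]).

Multiply $e_n(\theta,\theta';\mathbf 1_y)$ by the two positive partition functions that occur in (10). The result is a polynomial, with coefficients independent of the parameters, in the numbers

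$$e^{-\lambda_A(\theta,x_A)},\qquad k_\theta(y_0|\xi),\qquad g_\theta(y_0)\qquad(y_0\in G),$$

and in the same numbers for $\theta'$. By shift invariance and finite range, this is one finite list of variables, the same for all $n$. The defects $e_n(\theta',\theta;\mathbf 1_y)$ give polynomials in the same variables.

The ideal generated by all these polynomials is generated by finitely many of them. So there is $n_0$ with the following property:

$$\text{if both families of defects vanish for }r\le n\le n_0,\text{ they vanish for all }n\ge r.\tag{16}$$

Fix $\theta'$ and put

$$\Phi(\theta)=\sum_{n=r}^{n_0}\ \sum_{y\in G^{D_n}}\Big(e_n(\theta,\theta';\mathbf 1_y)^2+e_n(\theta',\theta;\mathbf 1_y)^2\Big).$$

This function is analytic on $O$. By Lemma 5, $\Phi(\theta)\le C\rho_{n_0+2r}(\theta,\theta')^2$ near $\theta'$. In particular $\Phi(\theta')=0$. By (16) and Lemma 6, the zeros of $\Phi$ near $\theta'$ belong to $[\theta']$.

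Łojasiewicz's inequality [6, Section 6] states that, for a real analytic function $\Phi$ with nonempty zero set $\mathcal Z$ and a compact subset of its domain, there are $c>0$ and an integer $m$ such that

$$|\Phi(\theta)|\ge c\,\operatorname{dist}(\theta,\mathcal Z)^{2m}$$

on that subset. For $\theta$ close to $\theta'$, a zero nearest to $\theta$ is within $2|\theta-\theta'|$ of $\theta'$, and hence lies in $[\theta']$. This proves Proposition 1(a).

#### A.4.4 Fourth step

To prove (b), we attach to each parameter a linear space. It is analogous to the spaces used to identify functions of Markov chains (Gilbert [8]). Put $N=n_0+2r$. Let $W(\theta)\subset\mathbf R^{G^{D_N}}$ be the span of the signed measures

$$y\longmapsto\varphi_{\theta,p}(\mathbf 1_y\,f'),\tag{17}$$

where $p\ge N$ and $f'$ is any function of $Y_{D_p\setminus D_N}$.

*If $W(\theta)=W(\theta')$ and $\theta$ is close enough to $\theta'$, then $\theta\sim\theta'$.* To see this, let $r\le n\le n_0$ and let $u$ be as in (11). By Lemma 4, every measure (17) annihilates $u\,g_{\theta'}[R_{n+r}]$. So does $\varphi_{\theta',N}$, since it belongs to $W(\theta')=W(\theta)$. Lemma 4 for $\theta'$ then gives

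$$0=\varphi_{\theta',N}\big(u\,g_{\theta'}[R_{n+r}]\big)=e_n(\theta,\theta';f)\,\varphi_{\theta',N}\big(g_{\theta'}[R_{n+r}]\big).$$

The last factor is positive by (9), so the defect vanishes. The same holds with $\theta$ and $\theta'$ exchanged. The assertion now follows from (16) and Lemma 6.

Let $q=\max_O\dim W(\theta)$. Choose $q$ fixed pairs $(p,f')$ whose measures (17), denoted $w_1(\theta),\dots,w_q(\theta)$, are independent at some point of $O$. Their Gram determinant $\Delta_0$ is analytic and not identically zero. Where $\Delta_0\ne0$, they form a basis of $W(\theta)$, and the orthogonal projector $\Pi(\theta)$ onto $W(\theta)$ is analytic. Both $\Delta_0\Pi$ and $\Delta_0^2\,d\Pi$ extend analytically to $O$.

Let $d_0$ be the largest rank of $d\Pi$ on $\{\Delta_0\ne0\}$. Choose a minor $\Delta_1\not\equiv0$ of order $d_0$ of $\Delta_0^2\,d\Pi$, with $\Delta_1=1$ if $d_0=0$. Put $\Delta=\Delta_0\Delta_1$. As $O$ is connected, the open set $\{\Delta\ne0\}$ is dense, and $d\Pi$ has rank $d_0$ on it.

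This set meets the open set on which the model is identifiable. Take $\theta'$ in the intersection. If $d_0<d$, the constant rank theorem gives points $\theta\ne\theta'$ arbitrarily close to $\theta'$ with $W(\theta)=W(\theta')$. They are equivalent to $\theta'$, a contradiction. Hence $d_0=d$.

Now let $\theta'$ be any point with $\Delta(\theta')\ne0$. For $\theta$ near $\theta'$,

$$|\theta-\theta'|\le C\|\Pi(\theta)-\Pi(\theta')\|\le C\max_i\operatorname{dist}\big(w_i(\theta),W(\theta')\big).\tag{18}$$

The first inequality holds because $\Pi$ is an immersion at $\theta'$. The second holds because the two spaces have the same dimension and the basis $(w_i(\theta))$ stays bounded, with Gram determinant bounded below.

For the pair $(p,f')$ that defines $w_i$, formula (10) reads

$$\varphi_{\theta',p+r}(g_\theta[R_p])\;w_i(\theta)(y)=\varphi_{\theta',p+r}\big(\mathbf 1_y\,f'g_\theta[R_p]\big)-e_p(\theta,\theta';\mathbf 1_yf').$$

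By (9), the coefficient on the left has a positive limit as $\theta\to\theta'$. As a function of $y$, the first term on the right belongs to $W(\theta')$. Lemma 5 therefore gives

$$\operatorname{dist}\big(w_i(\theta),W(\theta')\big)\le C\rho_{p+2r}(\theta,\theta').$$

Together with (18), this proves Proposition 1(b). ∎

#### A.4.5 Conclusion

We deduce Theorem 2. By Lemma 3, the set $\Theta_*\cap\Theta$ is compact. Cover it by finitely many open neighborhoods $U_i$ of points $\theta_i\in\Theta_*\cap\Theta$, given by Proposition 1(a). Since $[\theta_i]=\Theta_*$, there are common values of $j$, $m$ and $C$ such that

$$\operatorname{dist}(\theta,\Theta_*)^m\le C\rho_j(\theta,\theta_i)\qquad(\theta\in U_i\cap\Theta).$$

The likelihood at $\widehat\theta_L$ is at least the likelihood at $\theta_i$. Theorem 1 with $\theta'=\theta_i$ gives, for $t\ge C\delta_L^{1/m}$,

$$P_*\big(\widehat\theta_L\in U_i,\ \operatorname{dist}(\widehat\theta_L,\Theta_*)\ge t\big)\le e^{-cL^\nu t^{2m}}.$$

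By Lemma 3 and Theorem 1, the probability that $\widehat\theta_L$ lies in no $U_i$ is at most $e^{-cL^\nu}$ for large $L$. Only $t\le\operatorname{diam}\Theta$ matters, so (4) follows. The Borel–Cantelli lemma gives the almost sure rate.

Under the hypotheses of (b), $\Theta_*\cap\Theta=\{\theta_*\}$, and $\operatorname{dist}(\theta,\Theta_*)=|\theta-\theta_*|$ near $\theta_*$. The same argument, with a single small neighborhood of $\theta_*$, bounds $|\widehat\theta_L-\theta_*|$. If $\Delta(\theta_*)\ne0$, Proposition 1(b) allows $m=1$. ∎
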